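# A Runtime Dichotomy for the Generalized Cross Entropy Algorithm under Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cross entropy algorithm handles constraints by building a solution symbol by symbol and skipping infeasible symbols. We determine which types of constraints preserve its efficiency on the LeadingOnes problem. Throughout, the alphabet is fixed, the starting density is bounded away from zero, and no bounds are imposed on later densities. In the classification and the lower bounds, all feasible symbols are equally desirable.**

**For a constant smoothing parameter and a constant elite fraction we prove a dichotomy over all finite constraint languages. If the language has a Mal'tsev polymorphism, every instance of length $L$ is solved with $O(L^2\log L)$ evaluations with high probability. Otherwise there are instances on which, with probability tending to one, the optimum is never sampled unless the sample size is $e^{\Omega(L)}$. If variables may also be fixed to constants, then in the second case the optimal worst-case runtime under parameter control based on observed costs is $e^{\Theta(\sqrt L)}$, and with constant parameters even OneMax requires samples of size $e^{\Omega(\sqrt L)}$. Finally, a reweighted update restores the bound $O(L^2\log L)$ on LeadingOnes for every feasibility function with bounded desirability ratios.**

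***Index Terms*—Cross entropy optimization, ant colony optimization, runtime analysis, search bias, constraint satisfaction, Mal'tsev polymorphism.**

## I. Introduction

Cross entropy (CE) optimization [1] samples solutions from a density and moves this density towards the symbol frequencies in the best part of the sample. Most of its combinatorial applications have constraints. The usual way to respect them, shared with ant colony optimization (ACO), is to construct each solution from left to right and to renormalize the density over the symbols that are still feasible.

Wu and Kolonko [2] formalized this by a feasibility function and showed that the convergence and reachability results of [3] survive. They also proved a polynomial runtime bound for LeadingOnes, and concluded that a growing sample size can, on specific problems, make up for a constant smoothing parameter. That bound, however, concerns the unrestricted case. We ask for which constraints it remains true.

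A small example shows the difficulty. Let the feasible strings be $00$, $10$ and $11$, and let $p_1,p_2$ be the probabilities that the density gives to the symbol 1. The second symbol of a sampled string equals 1 with probability $p_1p_2$. Without any selection, the update therefore pulls $p_2$ towards $p_1p_2$, and $p_2$ decays geometrically. A larger sample does not weaken this effect.

We classify constraints as in complexity theory, by the finite set $\Gamma$ of relations from which they are formed. The dividing line is the existence of a *Mal'tsev polymorphism*, an operation generalizing $a-b+c$. If $\Gamma$ has one, then a sample size $O(L\log L)$ suffices for LeadingOnes on all $\Gamma$-instances. If not, $\Gamma$ can express a version of the example above, and constraints on a bounded number of variables force a sample size $e^{\Omega(L)}$ (Theorem 1). This holds for every constant smoothing parameter and elite fraction.

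For languages that can fix variables to constants, we show that the failure is caused neither by constant parameters nor by the particular cost function. If all parameters are adapted to the observed costs, the best possible worst-case runtime is $e^{\Theta(\sqrt L)}$ (Theorem 2). With constant parameters the algorithm also fails on OneMax (Theorem 3). The cause is the frequency update: after a simple reweighting, LeadingOnes is solved in polynomial time under arbitrary constraints (Theorem 4).

It is known from deterministic models and experiments that constraints can bias ACO [4]–[6]. To our knowledge, that work gives neither a classification of constraint languages nor runtime bounds of the present kind. Runtime analyses after [2] include [7]–[9] for unconstrained problems, and [10] for particular TSP instances with bounds imposed on the density. Mal'tsev polymorphisms are known to govern the tractability of constraint satisfaction and counting in important ways [11], [12]. We are not aware of an earlier connection to model-based search. Section IV describes what we take from these sources.

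Section II defines the model and Section III states the results. Section IV relates them to ACO and to earlier work. All proofs are in Section V, and Section VI concludes.

## II. The Mathematical Model

### A. Problem Encoding

Solutions are strings $s=(s_1,\dots,s_L)$ over an alphabet $\mathcal A$ with $K\ge2$ symbols. Let $S\ne\emptyset$ be the set of feasible solutions and put $s_{|j}:=(s_1,\dots,s_j)$. For a proper prefix $y$ of a feasible solution, $F(y)$ is the set of symbols $a$ such that $(y,a)$ is again a prefix of a feasible solution.

As in [2], a *feasibility function* assigns weights $C(y,a)\ge0$ that are positive exactly for $a\in F(y)$. Its *desirability ratio* is the maximum of $C(y,a)/C(y,a')$ over all $y$ and all $a,a'\in F(y)$.

A *constraint language* $\Gamma$ is a finite set of relations on $\mathcal A$. A *$\Gamma$-instance* is a satisfiable list of constraints $(s_{i_1},\dots,s_{i_r})\in R$ with $R\in\Gamma$. Its set $S$ consists of the strings satisfying all constraints, and $C(y,\cdot)$ is uniform on $F(y)$. A position that occurs in no constraint is called *free*.

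An operation $\varphi:\mathcal A^n\to\mathcal A$ is a *polymorphism* of $\Gamma$ if every relation in $\Gamma$ is closed under coordinatewise application of $\varphi$. Then $S$ is closed under $\varphi$ for every $\Gamma$-instance. We call $\Gamma$ a *Mal'tsev language* if it has a ternary polymorphism with
$$\varphi(a,b,b)=\varphi(b,b,a)=a\qquad\text{for all }a,b\in\mathcal A. \tag{II.1}$$

Examples are linear equations over a finite field, cosets of subgroups of powers of a finite group, and 2-colouring. Implications, clauses with two literals on distinct variables, and colouring with at least three colours are not Mal'tsev. We say that $\Gamma$ *has constants* if it contains every unary relation $\{a\}$. Adding these relations does not change whether $\Gamma$ is Mal'tsev.

For a *target* $s^*\in S$, the LeadingOnes and OneMax costs are
$$f_{\rm LO}(s):=L-\max\{j\ge 0\mid s_{|j}=s^*_{|j}\},\qquad f_{\rm OM}(s):=|\{i\mid s_i\neq s_i^*\}|.$$

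### B. The Generalized CE Algorithm

The algorithm maintains a distribution $\Pi_t(\cdot\,;i)$ on $\mathcal A$ for each position $i$. Iteration $t=0,1,\dots$ has three steps.

*Sampling:* Draw $N$ independent solutions. A prefix $y$ of length $i-1$ is continued by $a$ with probability
$$Q_t(a\mid y):=\frac{\Pi_t(a;i)\,C(y,a)}{\sum_{a'}\Pi_t(a';i)\,C(y,a')}. \tag{II.2}$$

*Evaluation:* The $N_b$ solutions of least cost form the *elite*. Ties are broken by independent uniform marks attached to the solutions. Let $w_t(a;i)$ be the fraction of the elite with symbol $a$ at position $i$.

*Update:* With a smoothing parameter $\varrho_{t+1}\in(0,1)$, put
$$\Pi_{t+1}(a;i):=(1-\varrho_{t+1})\Pi_t(a;i)+\varrho_{t+1}w_t(a;i). \tag{II.3}$$

For $B\subseteq\mathcal A$ we write $\Pi_t(B;i)$ and $w_t(B;i)$ for the sums over $B$. Let $\tau$ be the first iteration in which $s^*$ is sampled. The *runtime* is the number of solutions drawn until $s^*$ appears.

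### C. General Assumptions

We assume $\Pi_0(a;i)\ge\gamma$ for all $a$ and $i$, where $\gamma\in(0,1/K]$ is fixed. The uniform start has $\gamma=1/K$. We consider two ways of setting the parameters.

- *Constant parameters:* $\varrho_t\equiv\varrho$ and $N_b=\lceil\beta N\rceil$ with fixed $\varrho,\beta\in(0,1)$. The sample size $N$ may depend on $L$.
- *Adaptive control:* the sample size of each iteration is an arbitrary function of the cost values seen earlier. The elite size and the smoothing parameter may also depend on the current cost values. These functions may be randomized and tailored to the instance.

Constants in our statements depend only on $K,\gamma,\varrho,\beta$ and, where it occurs, the bound $\Lambda$ on the desirability ratio. Limits refer to $L\to\infty$.

## III. Main Results

### A. The Dichotomy

**Theorem 1.** Let $\Gamma$ be a constraint language. Consider the cost $f_{\rm LO}$ and constant parameters.

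**a)** If $\Gamma$ is Mal'tsev, there are $c_1,c_2>0$ such that for every $\Gamma$-instance, every target and every $N$,
$$\mathbf P(\tau>c_1L)\le c_1L^2e^{-c_2N/L}. \tag{III.1}$$
Hence a suitable $N=O(L\log L)$ gives runtime $O(L^2\log L)$ with probability $1-O(1/L)$.

**b)** If $\Gamma$ is not Mal'tsev, there are $c>0$ and, for every $L\ge K^3$, a $\Gamma$-instance and a target such that
$$\mathbf P(\tau<\infty)\to0\qquad\text{whenever }N\le e^{cL}.$$
The constraints of this instance involve at most $K^3$ positions.

Part b) concerns an unlimited number of iterations. Its order is exact, because $N\ge L\gamma^{-L}$ finds the target in the first iteration with high probability. The instances are not hard in themselves: fixing the symbols from left to right finds any target with at most $KL$ evaluations.

### B. The Limits of Parameter Control

In [2], an irregular smoothing sequence achieves what no constant one can. Here, too, a different choice of parameters helps, and we can say exactly by how much.

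**Theorem 2.** Consider the cost $f_{\rm LO}$.

**a)** Suppose that $\Gamma$ has constants and is not Mal'tsev. There are $c>0$ and, for all large $L$, a $\Gamma$-instance and a target such that under every adaptive control
$$\mathbf P\big(\text{runtime}\le e^{c\sqrt L}\big)\le e^{-c\sqrt L}.$$

**b)** For every feasibility function with desirability ratio at most $\Lambda$ and every target, the choice $N_b=1$, $\varrho_t\equiv1-e^{-1/\sqrt L}$, $N=\lceil e^{4\Lambda\sqrt L}\rceil$ gives $\mathbf P(\tau<L)\to1$.

For a language with constants, the optimally controlled algorithm thus has worst-case runtime either $O(L^2\log L)$ or $e^{\Theta(\sqrt L)}$.

### C. A Linear Cost Function

Under $f_{\rm OM}$, every correct symbol is rewarded from the start. The unrestricted problem is solved in polynomial time with a constant smoothing parameter and suitable sample sizes [7].

**Theorem 3.** Suppose that $\Gamma$ has constants and is not Mal'tsev. Consider the cost $f_{\rm OM}$ and constant parameters. There is $c>0$ with the following property. For any integers $n=n(L)$ with $1\le n\le L/(2K^3)$, there are $\Gamma$-instances with at most $nK^3$ constrained positions, and targets, such that
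$$\mathbf P(\tau<\infty)\to0\qquad\text{whenever }N\le e^{c\sqrt L}.$$
If in addition $N\to\infty$, then with probability tending to one every solution ever sampled has cost at least $cn$.

For $n$ of order $L$, the algorithm therefore misses the optimum by a constant fraction of all positions.

### D. An Update That Works for All Constraints

For a solution $s$ in the elite, define its *deposit*
$$d_t(a;i,s):=\begin{cases}\dfrac{\Pi_t(a;i)}{Q_t(a\mid s_{|i-1})}\,\mathbb 1\{s_i=a\}&\text{if }a\in F(s_{|i-1}),\\[2mm] \Pi_t(a;i)&\text{otherwise.}\end{cases} \tag{III.2}$$
The *reweighted algorithm* replaces $w_t(a;i)$ in (II.3) by the average deposit of the elite. A symbol then loses weight only through solutions in which it was available. The weights stay positive. They need not sum to one, which does not matter in (II.2). In the unrestricted case the algorithm is unchanged.

**Theorem 4.** Consider the cost $f_{\rm LO}$ and constant parameters. With suitable $c_1,c_2>0$, the reweighted algorithm satisfies (III.1) for every feasibility function with desirability ratio at most $\Lambda$, every target and every $N$.

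## IV. Extensions and Comparison to ACOs

The lower bounds use only a block of bounded length whose first two positions have the structure in Lemma 6 below. For many languages a single constraint is such a block, and then no constants are needed. For example, Theorems 2 a) and 3 hold for disjoint implications $s_{2j}\le s_{2j-1}$ and for independent sets in a graph of disjoint edges. In particular, with constant parameters, the one constraint $s_2\le s_1$ raises the sample size needed for OneMax to $e^{\Omega(\sqrt L)}$.

For a Mal'tsev language, $F(y)$ is computable in polynomial time by [11]. Moreover, the sets $F(y)$ at one position are equal or disjoint (Lemma 5). The log-likelihood of the elite then splits into one multinomial term for each such set, so the frequencies $w_t$ really minimize the cross entropy. This fails in the example of Section I. For the elite $\{00,10,11\}$, the frequency of 1 at position 2 is $1/3$, while the minimizer is $1/2$.

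In ACO terms, our results concern ants with one pheromone value for each pair of position and symbol, updated from the current iteration. Merkle and Middendorf [4], Blum and Dorigo [5] and Montgomery, Randall and Hendtlass [6] identified biases of such pheromone models, and [5] proposed balanced competition as a design principle. Theorem 1 gives an exact criterion of this type for LeadingOnes. The update (III.2) is inverse probability weighting. For desirability ratio one, it corresponds to the rule of Thathachar and Harita [13] for learning automata with changing action sets.

We claim no new bound for unrestricted LeadingOnes. Our upper bounds follow the familiar pattern of an advancing level with neutral positions ahead of it [2], [9]. The use of the Dvoretzky–Kiefer–Wolfowitz inequality follows [8], and the martingale control of genetic drift follows [14]. Under constraints one must also show that no relevant set $F(y)$ is visited rarely, which is done in Lemma 5 b).

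On the algebraic side, the link between Mal'tsev operations and rectangular relations is classical, see [12]. The reduction to binary relations in Lemma 6 is due to Freese and Valeriote [15], and minimal generated relations are used similarly in [16]. Our block is the indicator problem of [17]. We include the short proofs.

The lower bounds do not apply to max-min variants, which keep all probabilities above a threshold, or to starting densities with entries tending to zero. The fixed alphabet excludes permutations of growing length.

## V. Proofs of the Theorems

Standard concentration inequalities (Hoeffding, Chernoff, Efron–Stein) can be found in [18].

### A. Some Auxiliary Results

For a feasible prefix $y$, let $V_i(y)$ be the set of symbols at position $i$ in the feasible solutions that begin with $y$.

**Lemma 5.** Consider an instance of a Mal'tsev language.

**a)** If $y,y'$ have the same length, then $V_i(y)$ and $V_i(y')$ are equal or disjoint.

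**b)** Let $g\in(0,1)$. Suppose $Q_t(c\mid z)\ge g$ for all feasible prefixes $z$ beginning with $y$ and all $c\in F(z)$. Then a sampled solution, conditioned to begin with $y$, has any given $a\in V_i(y)$ at position $i$ with probability at least $g^{K-1}$.

*Proof:* **a)** Let $a\in V_i(y)\cap V_i(y')$ and $b\in V_i(y')$. Take three solutions whose prefix and $i$-th symbol are $(y,a)$, $(y',a)$ and $(y',b)$. Applying (II.1) gives a solution with prefix $y$ and $i$-th symbol $b$. So $V_i(y')\subseteq V_i(y)$, and equality follows by symmetry.

**b)** We prove the bound $g^{|V_i(y)|-1}$ by downward induction on the length of $y$. It is trivial for length at least $i$. Otherwise the sets $V_i(y,c)$, $c\in F(y)$, cover $V_i(y)$. By a), either all of them equal $V_i(y)$ or all are proper subsets. In the first case the induction hypothesis gives the bound whichever $c$ is drawn. In the second case a symbol $c$ with $a\in V_i(y,c)$ is drawn with probability at least $g$, and we obtain at least $g\cdot g^{|V_i(y)|-2}$. ∎

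An operation is *idempotent* if $\varphi(a,\dots,a)=a$ for all $a$. Let $\Phi$ be the set of ternary idempotent polymorphisms of $\Gamma$. For a binary relation $R$ put $R(z):=\{c\mid(z,c)\in R\}$.

**Lemma 6.** If $\Gamma$ is not Mal'tsev, there are symbols $u\ne u'$ and $a\ne b$ such that
$$R:=\{(\varphi(u,u',u'),\varphi(a,a,b))\mid\varphi\in\Phi\} \tag{V.1}$$
has the following property. The set $E:=R(u)$ is nonempty, does not contain $b$, and is contained in every nonempty $R(z)$.

*Proof:* Call a relation *invariant* if it is closed under all idempotent polymorphisms. Invariance is preserved by projections, products, intersections and fixing coordinates to constants. Call $R\subseteq\mathcal A^m\times\mathcal A^n$ *rectangular* if $(y,v),(y',v),(y',v')\in R$ implies $(y,v')\in R$. Let $\mathsf R(m,n)$ state that all invariant relations of this format are rectangular. This statement is symmetric in $m$ and $n$.

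We first show that $\mathsf R(m,1)$ and $\mathsf R(m,n-1)$ imply $\mathsf R(m,n)$. Let $(y,v),(y',v),(y',v')$ lie in an invariant $R$. The invariant relation
$$\{(z,x_1)\mid (z,x)\in R\text{ and }(y',x)\in R\}$$
contains $(y,v_1),(y',v_1),(y',v_1')$, hence $(y,v'_1)$. So there is $x$ with $x_1=v_1'$ and $(y,x),(y',x)\in R$. Fix the first of the last $n$ coordinates of $R$ to $v'_1$. Applying $\mathsf R(m,n-1)$ to $(y,x),(y',x),(y',v')$ gives $(y,v')\in R$.

By induction and symmetry, $\mathsf R(1,1)$ implies $\mathsf R(K^2,K^2)$. Let $\alpha,\alpha'\in\mathcal A^{K^2}$ be such that the pairs $(\alpha_j,\alpha'_j)$ exhaust $\mathcal A^2$. The relation
$$\{(\varphi(\alpha,\alpha',\alpha'),\varphi(\alpha',\alpha',\alpha))\mid\varphi\in\Phi\}$$
is invariant, because idempotent polymorphisms are closed under composition. The three projections in $\Phi$ give its elements $(\alpha,\alpha'),(\alpha',\alpha'),(\alpha',\alpha)$. If it were rectangular it would contain $(\alpha,\alpha)$, which is (II.1). Hence $\mathsf R(1,1)$ is false.

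Choose a non-rectangular invariant $R\subseteq\mathcal A^2$ of least cardinality, with $(u,a),(u',a),(u',b)\in R$ and $(u,b)\notin R$. The right side of (V.1) is an invariant subset of $R$ containing these three pairs, so it equals $R$ by minimality.

Let $(z,c)\in R$ arise from $\varphi\in\Phi$. Applying $\varphi$ to $(u,a),(u',a),(u',a)$ gives $(z,a)\in R$. Applying it to $(u',a),(u',a),(u',b)$ gives $(u',c)\in R$. By the second fact $E\subseteq R(u')$, so every $a'\in E$ can take the role of $a$. The first fact then gives $E\subseteq R(z)$. ∎

For such a language we define a *block*. It has $K^3$ variables, one for each value $\varphi(a_1,a_2,a_3)$ of an unknown ternary operation. The requirement that $\varphi$ be a polymorphism is a finite list of $\Gamma$-constraints on these variables. The two distinct variables $\varphi(u,u',u')$ and $\varphi(a,a,b)$ are placed at consecutive positions $i,i+1$, called the *leading positions*. The $K$ *diagonal* variables $\varphi(c,c,c)$ are treated in one of two ways:

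- they are fixed to $c$ by constants, which gives a *pinned block*; or
- they are placed before position $i$.

All other variables of the block come after position $i+1$. A solution is *proper* if $\varphi(c,c,c)=c$ for all $c$. In a pinned block this always holds. The target on a block is always the third projection. It is proper and has $(u',b)$ at the leading positions.

Let $V$ and $D$ be the projections of $R$ to its first and second coordinate. Define
$$\nu_t:=\frac{\Pi_t(u;i)}{\Pi_t(V;i)},\qquad x_t:=\frac{\Pi_t(D\setminus E;i+1)}{\Pi_t(D;i+1)}.$$

**Lemma 7.** **a)** Given any proper prefix of length $i-1$, a solution drawn in iteration $t$ has $u$ at position $i$ with probability $\nu_t$. It has a symbol outside $E$ at position $i+1$ with probability at most $(1-\nu_t)x_t$.

**b)** If the whole elite of iteration $t$ is proper, then
$$\nu_{t+1}=(1-\theta)\nu_t+\theta\,w_t(u;i),\qquad x_{t+1}=(1-\theta')x_t+\theta'w_t(D\setminus E;i+1),$$
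where $\theta,\theta'\in[\varrho_{t+1},1]$ depend only on $\Pi_t$ and $\varrho_{t+1}$.

**c)** Let the block be pinned, and condition on the history before iteration $t$. The probability that $b$ appears at position $i+1$ among the next $H$ solutions is at most $Hx_t$. With constant parameters, the probability that it ever appears there again is at most $Nx_t/\varrho$.

*Proof:* **a)** The feasible set at position $i$ is $V$. After the symbol $z$, the feasible set is $R(z)$, and $E\subseteq R(z)\subseteq D$. So the probability of leaving $E$ is at most $x_t$, and it is zero for $z=u$.

**b)** We have $\Pi_{t+1}(V;i)=(1-\varrho_{t+1})\Pi_t(V;i)+\varrho_{t+1}$. Dividing (II.3) by this quantity gives the first formula with $\theta=\varrho_{t+1}/\Pi_{t+1}(V;i)$. The second follows in the same way.

**c)** Until a symbol outside $E$ is drawn at position $i+1$, part b) gives $x_{m+1}\le(1-\varrho_{m+1})x_m$. Sum the bound in a) over the solutions that could be the first to contain such a symbol. ∎

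**Lemma 8.** Let $\Delta_0,\dots,\Delta_{T-1}$ be random variables. Suppose that, conditionally on a $\sigma$-field containing its predecessors, each $\Delta_t$ is zero or has the form $\theta(\bar Y-\mathbf E\bar Y)$. Here $\theta\in[0,1]$ is fixed by the conditioning, and $\bar Y$ is the mean of at least $n$ independent variables with values in $[0,h]$. Then
$$\mathbf P\Big(\max_{t\le T}\Big|\sum_{m<t}\Delta_m\Big|>\varepsilon\Big)\le2\exp\Big(-\frac{2\varepsilon^2n}{h^2T}\Big).$$

*Proof:* By Hoeffding's lemma, the conditional expectation of $e^{\lambda\Delta_t}$ is at most $e^{\lambda^2h^2/(8n)}$. Apply Doob's inequality with $\lambda=\pm4\varepsilon n/(h^2T)$. ∎

For the rest of this subsection, consider $f_{\rm LO}$ with constant parameters. We allow either the original algorithm on a $\Gamma$-instance or the reweighted algorithm with any feasibility function. Put
$$q_t(i):=Q_t(s_i^*\mid s^*_{|i-1}),\qquad P_t(j):=\prod_{i\le j}q_t(i).$$
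Let $M_t(j)$ be the number of solutions in iteration $t$ that begin with $s^*_{|j}$. The *level* is $\ell_t:=\max\{j\mid M_t(j)\ge N_b\}$.

At a position $i\le\ell_t+1$, the whole elite has the prefix $y=s^*_{|i-1}$. Therefore
$$q_{t+1}(i)=(1-\theta)q_t(i)+\theta\min\{M_t(i)/N_b,1\}\quad\text{with }\theta\in[\varrho,1]. \tag{V.2}$$
For the original algorithm this holds with $\theta=\varrho/\Pi_{t+1}(F(y);i)$, as in Lemma 7 b). For the reweighted algorithm, every deposit satisfies $\sum_ad_t(a;i,s)C(y,a)=\sum_a\Pi_t(a;i)C(y,a)$. The denominator in (II.2) is thus unchanged, and (V.2) holds with $\theta=\varrho$.

At later positions there is no selection, in the following sense. Let $\mathcal G_{t,i}$ be generated by the earlier iterations, the current marks, and the first $i-1$ symbols of all current solutions.

**(Neutral)** The event $\{i>\ell_t+1\}=\{M_t(i-1)<N_b\}$ belongs to $\mathcal G_{t,i}$. On this event $\mathcal G_{t,i}$ determines the elite, since the solutions beginning with $s^*_{|i-1}$ all belong to it and the costs of the others are known. Given $\mathcal G_{t,i}$, the members of the elite are then continued independently according to $Q_t$.

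Call iteration $t$ *$\delta$-regular* if $|M_t(j)/N-P_t(j)|\le\delta$ for all $j$. The Dvoretzky–Kiefer–Wolfowitz inequality [19], applied to the lengths of the correct prefixes, shows that this fails with probability at most $2e^{-2\delta^2N}$.

**Lemma 9.** For each $g\in(0,1)$ there are $\delta(g)\in(0,\beta)$ and $k(g)\in\mathbb N$ with the following property. Let $\delta\le\delta(g)$ and $N\ge1/\delta$, and let iterations $0,\dots,T$ be $\delta$-regular.

**a)** We have $\ell_0\le\ell_1\le\dots\le\ell_T$.

**b)** Suppose $t\le T$, $\ell_t=j<L$ and $q_t(j+1)\ge g$. Then at most $k(g)$ iterations $m\in\{t,\dots,T\}$ have level $j$, and each of them satisfies $M_m(j+1)\ge gN_b/2$.

*Proof:* Define $\eta>0$ by $1+2\eta=\beta^{-\varrho}$. For all sufficiently small $\delta$ we have $(\beta-\delta)^{1-\varrho}\ge\beta+\delta$ and, for all $q\in[g/2,1]$,
$$\frac{q(\beta-\delta)-\delta}{\beta+\delta}\ge\frac q2,\qquad\frac{q(\beta-\delta)^{1-\varrho}-\delta}{\beta+\delta}\ge(1+\eta)q. \tag{V.3}$$
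This defines $\delta(g)$. Choose $k=k(g)$ with $(g/2)(1+\varrho\eta)^k>1$. Note that $N_b\le(\beta+\delta)N$.

**a)** Regularity gives $P_t(\ell_t)\ge\beta-\delta$. For $i\le\ell_t$, (V.2) and the inequality of arithmetic and geometric means give $q_{t+1}(i)\ge(1-\varrho)q_t(i)+\varrho\ge q_t(i)^{1-\varrho}$. Hence
$$P_{t+1}(\ell_t)\ge(\beta-\delta)^{1-\varrho}\ge\beta+\delta. \tag{V.4}$$
For $t<T$, regularity of iteration $t+1$ now gives $M_{t+1}(\ell_t)\ge N_b$.

**b)** The first inequality in (V.3) gives $M_t(j+1)/N_b\ge g/2$, so $q_{t+1}(j+1)\ge g/2$. In each following iteration $m$ of level $j$, (V.4) and the second inequality give
$$1>M_m(j+1)/N_b\ge(1+\eta)q_m(j+1).$$
Thus $q_{m+1}(j+1)\ge(1+\varrho\eta)q_m(j+1)$. By the choice of $k$, this happens fewer than $k$ times. ∎

### B. Proof of Theorem 1 a)

Put $g:=\gamma/2$, $\kappa:=g^K/4$, $\delta:=\delta(g)$ and $T:=k(g)L$. We may assume $N\ge1/\delta$, since otherwise (III.1) is trivial for large $c_1$.

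Call the sets $F(y)$, with $y$ of length $i-1$, the *classes* at position $i$. By Lemma 5 a), distinct classes at one position are disjoint. For $a$ in a class $B$ put $r_t(a;i):=\Pi_t(a;i)/\Pi_t(B;i)$. This equals $Q_t(a\mid y)$ whenever $F(y)=B$, and $r_0(a;i)\ge2g$. If $w_t(B;i)>0$, then (II.3) gives
$$r_{t+1}(a;i)-r_t(a;i)=\theta\Big(\frac{w_t(a;i)}{w_t(B;i)}-r_t(a;i)\Big),\qquad\theta=\frac{\varrho\,w_t(B;i)}{\Pi_{t+1}(B;i)}\le1. \tag{V.5}$$

A class at position $i$ is *open* in iteration $t$ if $i>\ell_t+1$ and the class meets $V_i(s^*_{|\ell_t+1})$. We exclude three events.

**(E1)** Some iteration $t\le T$ is not $\delta$-regular. This has probability at most $2(T+1)e^{-2\delta^2N}$.

**(E2)** For some $i$, some class $B$ at $i$ and some $a\in B$, a partial sum of
$$\Delta_t:=\big(r_{t+1}(a;i)-r_t(a;i)\big)\,\mathbb 1\{i>\ell_t+1,\ w_t(B;i)\ge\kappa\},\qquad t<T,$$
exceeds $g$ in absolute value.

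The class of a solution at position $i$ is determined by its prefix. By (Neutral), $\mathcal G_{t,i}$ therefore determines the indicator and, when the indicator is one, also $w_t(B;i)$ and $\theta$. The quotient in (V.5) is then a mean of at least $\kappa N_b$ independent Bernoulli variables with parameter $r_t(a;i)$. By Lemma 8, (E2) has probability at most $2KLe^{-2g^2\kappa N_b/T}$.

**(E3)** In some iteration $t\le T$ with $\ell_t<L$, we have $r_t\ge g$ on all open classes and $M_t(\ell_t+1)\ge gN_b/2$, but $w_t(B;i)<\kappa$ for an open class $B$.

Condition on the earlier iterations, on $\ell_t=j$ and on the first $j+1$ symbols of all solutions. The $M_t(j+1)$ solutions beginning with $s^*_{|j+1}$ belong to the elite and continue independently. All classes they can encounter are open. By Lemma 5 b), each of them reaches $B$ with probability at least $g^{K-1}$, so the expected number doing so is at least $2\kappa N_b$. By the Chernoff bound, (E3) has probability at most $(T+1)KLe^{-\kappa N_b/4}$.

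Suppose that none of these events occurs and that $\ell_T<L$. The level is nondecreasing by Lemma 9 a). We show by induction on $t\le T$ that $w_t(B;i)\ge\kappa$ for all classes open in iteration $t$.

Assume this for all earlier iterations. Since (E2) does not occur, we have for every $t'\le t$:
$$\text{a class that is open in all iterations before }t'\text{ has }r_{t'}\ge g\text{ on all its symbols.} \tag{V.6}$$
A class open in iteration $t$ was open in all earlier ones, so $r_t\ge g$ on it. Let $j=\ell_t$, and let $t'$ be the first iteration of level $j$. The class of $s^*_{j+1}$ at position $j+1$ was open before $t'$, so $q_{t'}(j+1)\ge g$ by (V.6). Lemma 9 b) gives $M_t(j+1)\ge gN_b/2$. As (E3) does not occur, the induction step is complete.

We have also verified the hypothesis of Lemma 9 b) at the first iteration of every level that occurs. So each of the levels $0,\dots,L-1$ occurs at most $k(g)$ times among $k(g)L+1$ iterations, a contradiction. Outside (E1)–(E3) we thus have $\ell_T=L$ and $\tau\le T$. Adding the three probabilities gives (III.1). ∎

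### C. Proof of Theorem 1 b)

We use one block. Its diagonal variables occupy positions $1,\dots,K$. They are followed by $m:=L-K^3$ free positions, then by the leading positions $i=K+m+1$ and $i+1$, and then by the rest of the block. The target is arbitrary on the free positions. By passing to subsequences, it suffices to treat bounded $N$ and $N\to\infty$.

*Bounded $N$.* At a free position $j$, generate each symbol from its own uniform random number, choosing $s^*_j$ exactly when this number is below $\Pi_t(s_j^*;j)$. Suppose that for every $t$, all $N$ numbers of iteration $t$ at position $j$ exceed $(1-\gamma)(1-\varrho)^t$. By induction, $s_j^*$ is then never drawn. These events are independent for different $j$, and their probability
$$\prod_{t\ge0}\big(1-(1-\gamma)(1-\varrho)^t\big)^N$$
is bounded away from zero. Hence $\mathbf P(\tau<\infty)\to0$. This argument does not use the cost function.

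*Now let $N\to\infty$.* Define constants by $t_0:=0$, $g_j:=\gamma(1-\varrho)^{t_j}$ and $t_{j+1}:=t_j+k(g_j)$. Put
$$g:=g_K/2,\qquad\delta:=\min_{j<K}\delta(g_j),\qquad T:=t_K+\lceil2\ln N/(\varrho g)\rceil.$$
Choose $k'\in\mathbb N$ with $(1-\gamma/2)^{k'}<\beta-\delta$. If $c$ is small and $L$ is large, then $(T+1)k'\le m/2$. Since $T=O(\log N)$, iterations $0,\dots,T$ are $\delta$-regular with probability $1-o(1)$.

*Step 1: the elite becomes proper.* We always have $q_t(j)\ge\gamma(1-\varrho)^t$. On the regular event, Lemma 9 therefore gives $\ell_{t_j}\ge j$ for $j\le K$, by induction. So $\ell_t\ge K$ for $t_K\le t\le T$.

*Step 2: the level stays far from position $i$.* Call a free position $j$ *steady* if all partial sums of $(q_{t+1}(j)-q_t(j))\mathbb 1\{j>\ell_t+1\}$, $t<T$, are at most $\gamma/2$. By (Neutral) and Lemma 8, a given position fails to be steady with probability at most $2e^{-\gamma^2N_b/(2T)}=o(1/T)$. Hence with probability $1-o(1)$, the first $(T+1)k'$ free positions are steady and, by Markov's inequality, so are at least $m/4$ of the others.

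Assume this and regularity. We claim that $\ell_t<h_t:=K+(t+1)k'$ for $t\le T$. If this holds before iteration $t$, then each steady free position $j>h_{t-1}$ has
$$q_t(j)\le q_0(j)+\gamma/2\le1-\gamma/2.$$
Thus $P_t(h_t)<\beta-\delta$, which proves the claim.

It also follows that $P_t(L)\le(1-\gamma/2)^{m/4}$ for $t\le T$. The probability of drawing $s^*$ in an iteration $t\le T$ that satisfies this bound is at most $N(T+1)(1-\gamma/2)^{m/4}$. For small $c$ we conclude that $\mathbf P(\tau\le T)\to0$.

*Step 3: the symbol $b$ loses its weight.* Let $J_t:=\{K\le\ell_t<i-1\}\in\mathcal G_{t,i}$. By Steps 1 and 2, all $J_t$ with $t_K\le t<T$ occur with probability $1-o(1)$. On $J_t$ the elite is proper and (Neutral) applies at position $i$.

We have $\nu_{t_K}\ge2g$. Apply Lemmas 7 and 8 to the increments $(\nu_{t+1}-\nu_t)\mathbb 1_{J_t}$. They show that the event
$$G:=\{J_t\text{ occurs and }\nu_t\ge g\text{ for all }t_K\le t<T\}$$
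has probability $1-o(1)$. On $J_t\cap\{\nu_t\ge g\}$, Lemma 7 gives $\mathbf E[x_{t+1}\mid\mathcal G_{t,i}]\le(1-\varrho g)x_t$. Hence
$$\mathbf E[x_T\mathbb 1_G]\le(1-\varrho g)^{T-t_K}\le N^{-2}.$$
On $G$, (V.2) also gives $1-q_T(j)\le(1-\varrho)^{T-t_K}\le N^{-2}$ for $j\le K$.

*Step 4: it is never drawn again.* Call a solution *exceptional* if it is not proper or has a symbol outside $E$ at position $i+1$. The target is exceptional. A solution in iteration $t$ is exceptional with probability at most $x_t+\sum_{j\le K}(1-q_t(j))$. By Lemma 7 b) and (V.2), this sum is multiplied by at most $1-\varrho$ in every iteration without an exceptional solution. So the probability that $G$ occurs and an exceptional solution appears in some iteration $t\ge T$ is at most $(K+1)/(\varrho N)\to0$. ∎

### D. Proof of Theorem 2

**a)** Let $n:=\lfloor\sqrt{L/K^3}\rfloor$. The instance consists of $n$ consecutive *segments* of $n$ pinned blocks each, followed by free positions. Given $\Pi_t$, different blocks are sampled independently.

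Put $H:=\lfloor e^{\gamma^2n/16}\rfloor$, and stop the algorithm after $H$ solutions, shortening the last sample if necessary. Let $U_t:=\varrho_1+\dots+\varrho_t$. Let $\sigma_j$ be the first iteration containing a solution that agrees with $s^*$ on the first $j$ segments. Here $\sigma_0=0$, and $\sigma_j=\infty$ if there is no such iteration. It suffices to show $\mathbf P(\sigma_n<\infty)\le e^{-\Omega(n)}$.

*Step 1: the blocks of segment $j+1$ at time $\sigma_j$.* Fix $j<n$. Use separate random numbers for each block, for the marks and for the control. With the same random numbers, run a second copy of the algorithm with cost $\max\{f_{\rm LO},L-jnK^3\}$. Both runs see the same costs before iteration $\sigma_j$. They therefore have the same $\sigma_j$ and, if it is finite, the same $U_{\sigma_j}$ and $\Pi_{\sigma_j}$.

In the second run, condition on the marks, the random numbers of the control and those of the first $j$ segments. This fixes $\sigma_j$, all parameters and the indices of all elite solutions. The blocks of segment $j+1$ now evolve independently. By Lemma 7, in each of them $\nu_t$ is a martingale in $[0,1]$ with $\nu_0\ge\gamma$, and
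$$\mathbf E[x_{t+1}\mid\text{past}]\le(1-\varrho_{t+1}\nu_t)x_t.$$

Let $\sigma=\sigma_j$ be finite. Hoeffding's inequality, applied to the sum over the blocks of segment $j+1$, gives
$$\mathbf P\Big(\sum\nu_\sigma<\gamma n/2\Big)\le e^{-\gamma^2n/2}. \tag{V.7}$$

For one block let $G:=\{\nu_t\ge\gamma/2\text{ for all }t\le\sigma\}$. Optional stopping gives $\gamma\le\gamma/2+\mathbf P(G)$. Moreover $\mathbf E[x_\sigma\mathbb 1_G]\le e^{-\gamma U_\sigma/2}$. By Markov's inequality,
$$\mathbf P\big(x_\sigma\le e^{-\gamma U_\sigma/4}\big)\ge\gamma/2-e^{-\gamma U_\sigma/4}, \tag{V.8}$$
independently for the $n$ blocks.

*Step 2: every segment requires smoothing.* Return to the original run. In a pinned block, $\Pi_t(V;i)$ is nondecreasing, so $\Pi_\sigma(u;i)\ge\gamma\nu_\sigma$. If $t\ge\sigma$ and $U_t-U_\sigma\le1/2$, then
$$\nu_t\ge\Pi_t(u;i)\ge\big(1-(U_t-U_\sigma)\big)\Pi_\sigma(u;i)\ge\gamma\nu_\sigma/2.$$
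A solution that agrees with $s^*$ on segment $j+1$ avoids $u$ at the first leading position of each of its blocks. Outside the event in (V.7), this has probability at most $e^{-\gamma^2n/4}$ in such an iteration. Therefore
$$\mathbf P\big(\sigma_{j+1}<\infty,\ U_{\sigma_{j+1}}-U_{\sigma_j}\le1/2\big)\le e^{-\gamma^2n/2}+He^{-\gamma^2n/4}.$$
Summing over $j$, we see that except with probability $e^{-\Omega(n)}$, either $\sigma_{n-1}=\infty$ or $U_{\sigma_{n-1}}\ge(n-1)/2$.

*Step 3: this much smoothing blocks the last segment.* Put $\varepsilon:=e^{-\gamma(n-1)/8}$, which is below $\gamma/4$ for large $n$. Suppose $\sigma_{n-1}<\infty$ and $U_{\sigma_{n-1}}\ge(n-1)/2$. This event is fixed by the conditioning in Step 1 for $j=n-1$. By (V.8), some block of the last segment has $x_{\sigma_{n-1}}\le\varepsilon$, except with probability $e^{-\gamma n/4}$. By Lemma 7 c), its symbol $b$ then appears in the rest of the run with probability at most $H\varepsilon=e^{-\Omega(n)}$. This proves a).

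**b)** If a feasible symbol has density $p$, then by Bernoulli's inequality it is drawn with probability at least
$$\frac{p}{p+\Lambda(1-p)}\ge p^\Lambda.$$
Let $t<L$, and suppose that for every $m<t$ the elite solution of iteration $m$ began with $s^*_{|m+1}$. Then
$$\Pi_t(s_i^*;i)\ge1-e^{-(t-i+1)/\sqrt L}\quad(i\le t),\qquad\Pi_t(s^*_{t+1};t+1)\ge\gamma e^{-\sqrt L}.$$
Since
$$-\sum_{m\ge1}\ln\big(1-e^{-m/\sqrt L}\big)\le-\sqrt L\int_0^\infty\ln(1-e^{-z})\,dz=\frac{\pi^2}{6}\sqrt L,$$
a solution in iteration $t$ begins with $s^*_{|t+1}$ with probability at least $(\gamma e^{-3\sqrt L})^\Lambda$. If some solution does, so does the elite solution. Hence $\mathbf P(\tau\ge L)\le L\exp(-\gamma^\Lambda e^{\Lambda\sqrt L})\to0$. ∎

### E. Proof of Theorem 3

Take $n$ pinned blocks and $m:=L-nK^3\ge L/2$ free positions. Bounded $N$ was treated in Subsection V-C, so let $N\to\infty$. Put $T:=\lceil8\ln N/(\varrho\gamma)\rceil$. Then $T=o(N)$, and $T/\sqrt L$ is as small as we wish if $c$ is small and $L$ is large.

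Given $\Pi_t$, let $X$ be the first solution of the sample. Put $W:=N/N_b$ if $X$ is in the elite, and $W:=0$ otherwise. By exchangeability, with all expectations conditional on $\Pi_t$,
$$0\le W\le1/\beta,\qquad\mathbf EW=1,\qquad\mathbf E\,w_t(a;j)=\mathbf E\big[W\mathbb 1\{X_j=a\}\big].$$
Replacing one solution and its mark changes at most one member of the elite. The Efron–Stein inequality therefore gives
$$\operatorname{Var}w_t(a;j)\le N/N_b^2\le1/(\beta^2N). \tag{V.9}$$

*Step 1: the free positions stay undecided.* Let $\pi_t\in\mathbb R^m$ be the vector of the values $\Pi_t(s_j^*;j)$ at the free positions. The variables $\xi_j:=\mathbb 1\{X_j=s_j^*\}-\pi_t(j)$ are orthogonal and have variance at most $1/4$. By Bessel's inequality,
$$\sum_j(\mathbf E\,W\xi_j)^2\le\mathbf EW^2/4\le1/(4\beta).$$
So the conditional mean of $\pi_{t+1}-\pi_t$ has Euclidean norm at most $1/(2\sqrt\beta)$. By (V.9) and Doob's inequality, the maximal squared norm of the martingale part of $\pi_t$ up to time $T$ has expectation at most $4Tm/(\beta^2N)=o(m)$.

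For small $c$ it follows that, with probability $1-o(1)$, $\|\pi_t-\pi_0\|^2\le\gamma^2m/8$ for all $t\le T$. In that case every iteration $t\le T$ is *diverse*, meaning that at least $m/2$ entries of $\pi_t$ lie in $[\gamma/2,1-\gamma/2]$.

*Step 2: selection on a block is weak.* In a diverse iteration, the number $Y$ of wrong free symbols in $X$ is a sum of independent Bernoulli variables. Its mean is at least $\gamma m/4$, and its variance $v$ is at least $\gamma m/8$. Fourier inversion gives
$$\max_h\mathbf P(Y=h)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2v\sin^2(z/2)}\,dz\le v^{-1/2}.$$

Fix a block. Condition on the other solutions, all marks and the other blocks of $X$. Then $X$ is in the elite exactly when $Y$ plus the cost of the fixed block is at most a fixed threshold. This block costs between $0$ and $K^3$. Hence the conditional mean of $W$, given the content of the block, lies in $[1-\varepsilon,1+\varepsilon]$ with
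$$\varepsilon:=\frac{K^3}{\beta\sqrt{\gamma m/8}}.$$
By Lemma 7 a), in a diverse iteration
$$\mathbf E\,w_t(u;i)\ge\nu_t-\varepsilon,\qquad\mathbf E\,w_t(D\setminus E;i+1)\le(1-\nu_t+\varepsilon)x_t. \tag{V.10}$$

*Step 3: most blocks lose $b$.* For small $c$ we have $T\varepsilon\le\gamma/4$. By Lemma 7 b) and (V.9), the martingale part of $\nu_T$ has variance at most $T/(\beta^2N)=o(1)$. Let $G$ be the event that all iterations $t\le T$ are diverse and have $\nu_t\ge\gamma/2$. Step 1, (V.10) and Doob's inequality give $\mathbf P(G)=1-o(1)$, uniformly over the blocks. The second bound in (V.10) gives
$$\mathbf E[x_T\mathbb 1_G]\le(1-\varrho\gamma/4)^T\le N^{-2}.$$

By Lemma 7 c), with probability $1-o(1)$ the symbol $b$ never appears at position $i+1$ from iteration $T$ on. By Markov's inequality this holds for at least $n/2$ blocks with probability $1-o(1)$. All solutions from iteration $T$ on then have cost at least $n/2$.

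Finally, in a diverse iteration $\mathbf P(Y<\gamma m/8)\le e^{-\gamma m/32}$ by the Chernoff bound. Since $NTe^{-\gamma m/32}\to0$, all solutions before iteration $T$ have cost at least $\gamma L/16$ with probability $1-o(1)$. ∎

### F. Proof of Theorem 4

Put $g:=\gamma/(3\Lambda)$, $\delta:=\delta(g)$ and $T:=k(g)L$, and assume $N\ge1/\delta$ as before. Call position $i$ *intact* in iteration $t$ if
$$|\Pi_t(a;i)-\Pi_0(a;i)|\le\gamma/2\qquad\text{for all }a.$$
The weights at an intact position are at least $\gamma/2$ and sum to at most $3/2$. So $q_t(i)\ge g$, and all deposits at this position lie in $[0,3\Lambda/2]$.

By (III.2), the deposit $d_t(a;i,s)$ has mean $\Pi_t(a;i)$ given any prefix $s_{|i-1}$. By (Neutral), Lemma 8 therefore applies with $n=N_b$ and $h=3\Lambda/2$ to
$$\Delta_t:=\big(\Pi_{t+1}(a;i)-\Pi_t(a;i)\big)\,\mathbb 1\{i>\ell_t+1,\ i\text{ is intact in iteration }t\}.$$
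Except with probability
$$2KLe^{-2g^2N_b/T}+2(T+1)e^{-2\delta^2N},$$
all partial sums up to time $T$ are at most $\gamma/2$ in absolute value, for all $a$ and $i$, and iterations $0,\dots,T$ are $\delta$-regular.

On this event the level is nondecreasing. By induction on $t$, position $i$ is intact up to and including the first iteration $t\le T$ with $\ell_t+1\ge i$. Thus the first iteration of each level $j<L$ has $q_t(j+1)\ge g$. By Lemma 9 b), each such level lasts at most $k(g)$ iterations. Hence $\ell_T=L$, and (III.1) follows. ∎

## VI. Conclusion

A feasibility function preserves the convergence properties studied in [2], but it can change the required sample size from nearly linear to exponential. For LeadingOnes with constant parameters, this happens exactly for the constraint languages without a Mal'tsev polymorphism. If such a language has constants, the best control based on observed costs has worst-case runtime $e^{\Theta(\sqrt L)}$, and with constant parameters OneMax fails as well. Reweighting the update removes the obstruction on LeadingOnes for all constraints.

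It remains open whether Theorems 2 a) and 3 hold for all non-Mal'tsev languages without constants, and whether Theorem 3 extends to adaptive control. Growing alphabets, in particular permutations, are a further natural case.
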